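# A Sharp Rank Threshold for Disaggregating a Gaussian CP Tensor from Two Heavily Aggregated Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiway data are often released as two summaries, one aggregated over time and one over locations. The PREMA framework of Almutairi, Kanatsoulis and Sidiropoulos recovers the original tensor exactly from such summaries when its rank is small. We determine how large the rank can be if the goal is only to explain a nonvanishing fraction of the data. We consider an $I\times J\times K$ tensor built from $R$ rank-one terms with independent standard Gaussian factors. It is observed without noise through $K_w$ temporal and $I_u$ spatial aggregates. The dimensions are of order $n$, the numbers of aggregates are of order $m$ with $\log n\ll m\ll n$, and $R$ is of order $nm$. In this regime there is a sharp threshold at
$$R_\star=\sqrt{J\,(IK_w^2+KI_u^2)}.$$
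When $R/R_\star$ has a limit above one, the optimal normalized error tends to one, as does that of the least-squares baseline. When the limit is below one, a computationally unrestricted estimator explains a constant fraction of the tensor. The threshold is asymptotically at least twice the rank at which the unknowns outnumber the equations.

## 1 Introduction

An agency that publishes aggregates usually has two kinds of readers in mind. Analysts would like to reconstruct the detailed records, and the subjects of those records would like this to be impossible. A retailer, for instance, may publish yearly sales per store and daily sales per region while withholding daily sales per store.

Almutairi, Kanatsoulis and Sidiropoulos [1] showed that two such tables can disclose everything. Let $\mathcal X$ be a generic $I\times J\times K$ tensor of rank $R$. Suppose one view reduces the $K$ time stamps to $K_w$ aggregates, and the other reduces the $I$ stores to $I_u$ aggregates. Their Proposition 1 states that the views determine $\mathcal X$ if
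$$R\le \tfrac1{16}\min\{IJ,\;IK_w,\;JK_w,\;16I_uJ\}.\tag{1}$$
They evaluate their method, PREMA, by its normalized disaggregation error (NDE), and they point out that recoverability is a failure of anonymity.

Counting equations limits how far (1) can be improved as a statement about exact recovery. It says little about the NDE, because all solutions of an underdetermined system may share most of their structure. This suggests the following question.

**Informal Problem (Limit of disaggregation).**

- **Given:** two aggregated views of a random tensor with $R$ rank-one terms.
- **Find:** the largest $R$ at which some estimator explains a nonvanishing fraction of the tensor.

We answer it for Gaussian factors under heavy aggregation, as specified in Assumption 1 below. In that setting our contributions are:

- **Lower bound:** above $R_\star=\sqrt{J(IK_w^2+KI_u^2)}$, every estimator has NDE at least $1-o(1)$. This holds for exact aggregates and for all known aggregation matrices of full row rank.
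- **Anonymity:** in the same range, the conditional law of a typical entry given both views approaches its unconditional law.
- **Sharpness:** below $R_\star$, an estimator attains an NDE bounded away from one. We do not claim that it is efficient.

Section 2 gives background and related work. Section 3 presents the model, the estimator and the theorem, and Section 4 concludes. Full proofs are in the appendices.

## 2 Background & Related Work

### 2.1 Tensor Algebra and Notation

For matrices with columns $a_r,b_r,c_r$, write $[\![A,B,C]\!]=\sum_{r=1}^R a_r\otimes b_r\otimes c_r$. We call $R$ the rank of this canonical polyadic (CP) model, even when a shorter decomposition exists. Mode products are denoted by $\times_1,\times_2,\times_3$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Vectors carry the Euclidean norm. A scalar added to a matrix means that multiple of the identity $\mathrm{Id}$. Differential entropy, mutual information and relative entropy are $h$, $\mathcal I$ and $\mathrm{KL}$.

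### 2.2 Probabilistic Tools

We use Gaussian concentration, nets, and the Bernstein, Hanson–Wright and Vapnik–Chervonenkis inequalities as in [2]. We also need the following results, in which $C$ is a universal constant.

**Fact 1** ([3, Theorem 2.2]). Let $w$ be a centered random vector with a smooth density. Suppose $\mathbb E[w\,\phi(w)]=\mathbb E[T(w)\nabla\phi(w)]$ for all smooth test functions $\phi$, so that $T$ is a Stein kernel. Put $s^2=\mathbb E\|T-\mathrm{Id}\|_F^2$, and let $\mathcal J$ be the Fisher information of $w$ relative to $\mathcal N(0,\mathrm{Id})$. Then
$$\mathrm{KL}\big(w\,\|\,\mathcal N(0,\mathrm{Id})\big)\le\tfrac12s^2\log(1+\mathcal J/s^2)\le\tfrac12s\sqrt{\mathcal J}.$$

**Fact 2** ([4]). Independent positive semidefinite $d\times d$ random matrices satisfy
$$\mathbb E\Big\|\sum_rT_r\Big\|\le2\Big\|\sum_r\mathbb ET_r\Big\|+C\log(2d)\,\mathbb E\max_r\|T_r\|.$$

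**Fact 3** ([5]). A nonzero polynomial $p$ of degree $D\ge1$ in standard Gaussian variables satisfies $\mathbb P(|p|\le t\|p\|_{L^2})\le CDt^{1/D}$ for all $t>0$.

**Fact 4** ([6, Corollary 2.2 and Lemma 2.5]). Let $M$ be a centered Gaussian matrix with at most $d$ rows and columns. Let $s^2=\max\{\|\mathbb EMM^T\|,\|\mathbb EM^TM\|\}$, and let $v^2$ be the norm of the covariance matrix of its entries. Then $\mathbb E\|M\|\le C(s+v\log^{3/2}d)$.

One further fact, on sample covariance matrices, is stated in Appendix D.

### 2.3 Related Work

**Disaggregation and fusion:** The guarantee (1) parallels one for hyperspectral image fusion [7]. Later work treats more general coupled models [8]. For a single tensor, generic identifiability is known up to ranks close to the parameter count in many formats [9], [10]. These results concern uniqueness. They do not determine the attainable error once uniqueness fails.

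**Bayesian tensor estimation:** Sharp thresholds have been proved for tensors of fixed rank [11], [12] and for matrices of slowly growing rank [13]. At larger ranks, the replica method gives predictions for matrices [14] and for sparsely sampled tensors [15]. The Gaussian approximation behind such predictions can fail for fully observed matrices [16], so it needs a proof here. Our problem also has noiseless data, and the quantity to be predicted is a block that is never observed.

Central limit theorems for sums of rank-one tensors appear in [17], [18]. They control transport or total variation distance for the whole tensor. We need only closeness per entry, but we need it conditionally and down to the exact threshold.

**Techniques:** Revealing a few variables to reduce posterior correlations is an idea from [19], [20]. Proving that the next measurement is conditionally Gaussian follows the strategy used in [21] for linear models. We carry out that step by combining Fact 1 with a martingale bound.

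The sharpness proof uses the spiked covariance transition [22] and the perturbation method of [23]. Its weights, and the detection condition for a single spike, are those of optimally weighted PCA [24].

## 3 Proposed Analysis

### 3.1 Problem & Model Overview

Let $A\in\mathbb R^{I\times R}$, $B\in\mathbb R^{J\times R}$ and $C\in\mathbb R^{K\times R}$ have independent standard Gaussian entries. Set
$$\mathcal X=R^{-1/2}[\![A,B,C]\!],\qquad \mathcal Y^t=\mathcal X\times_3W,\qquad \mathcal Y^c=\mathcal X\times_1U.$$
The matrices $U\in\mathbb R^{I_u\times I}$ and $W\in\mathbb R^{K_w\times K}$ are deterministic, known and of full row rank. This is Scenario A of [1], and it includes sums over disjoint groups.

**Problem 1.** Decide when the optimal error
$$\mathrm{NDE}^\star=\inf_{\widehat{\mathcal X}}\frac{\mathbb E\|\mathcal X-\widehat{\mathcal X}(\mathcal Y^t,\mathcal Y^c)\|_F^2}{\mathbb E\|\mathcal X\|_F^2}$$
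tends to one. The infimum is over all estimators.

**Assumption 1 (Heavy aggregation).** As $n\to\infty$, the parameter $m=m(n)$ satisfies $m/\log n\to\infty$ and $m/n\to0$. Each of $I/n$, $J/n$, $K/n$, $I_u/m$, $K_w/m$ and $R/(nm)$ converges to a positive finite limit.

Implicit constants may depend on these limits.

### 3.2 Formulation

The law of $\mathcal X$ is invariant under orthogonal changes of basis in each mode. We may therefore assume that $U$ and $W$ select the first $I_u$ and $K_w$ coordinates. Split the factors as follows.

| Matrix | Definition | Number of rows |
|---|---|---|
| $S_1$ | first rows of $C$ | $m_1=K_w$ |
| $S_2$ | first rows of $A$ | $m_2=I_u$ |
| $F_1$ | remaining rows of $A$ | $n_1=I-I_u$ |
| $F_2$ | remaining rows of $C$ | $n_2=K-K_w$ |

Their columns are $s_{\ell r}$ and $f_{\ell r}$, and $S=(S_1,S_2)$. Up to the order of the modes, $\mathcal X$ consists of four blocks:
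$$Y_\ell=R^{-1/2}[\![F_\ell,B,S_\ell]\!]\quad(\ell=1,2),$$
$$Y_0=R^{-1/2}[\![S_2,B,S_1]\!],\qquad H=R^{-1/2}[\![F_1,B,F_2]\!].$$
The views reveal $Y_0,Y_1,Y_2$. The hidden block $H$ contains a fraction $1-o(1)$ of the entries. The minimum-norm least-squares baseline of [1] estimates $H$ by zero, so its NDE tends to one.

Write $Y=(Y_1,Y_2)$, which has $N=J(n_1m_1+n_2m_2)\asymp nR$ entries. Define
$$\theta_\ell=\lim\frac{Jm_\ell}R,\qquad\nu_\ell=\lim\frac{n_\ell m_\ell}R,\qquad\tau=\theta_1\nu_1+\theta_2\nu_2=\lim\frac{R_\star^2}{R^2}.$$

### 3.3 Algorithm

The following estimator is used below the threshold. Its second step is not claimed to run in polynomial time.

**Algorithm 1** (estimate of the fiber $H(i,:,k)$).

1. Set aside the slabs $Y_1(i,:,:)$ and $Y_2(k,:,:)$.
2. Draw $(B',S_1',S_2')$ from the conditional law of $(B,S_1,S_2)$ given the rest of $Y$.
3. For each $r$, compute $e_r=\langle Y_0,\,s'_{2r}\otimes b'_r\otimes s'_{1r}\rangle$.
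4. Output the best deterministic multiple of
$$\sum_re_r\,\langle Y_1(i,:,:),b'_r\otimes s'_{1r}\rangle\,\langle Y_2(k,:,:),b'_r\otimes s'_{2r}\rangle\,b'_r.$$

The block $Y_0$ is a vanishing fraction of the data, but it is essential. Changing the signs of $f_{1r}$ and $s_{1r}$ preserves $Y$ and reverses the $r$th term of $H$. Only $Y_0$ resolves this ambiguity.

### 3.4 Threshold Analysis

**Theorem 1.** *Consider the Gaussian model of Section 3.1 under Assumption 1, and let $R_\star=\sqrt{J(IK_w^2+KI_u^2)}$.*

*(a) If $\lim R/R_\star>1$, then $\mathrm{NDE}^\star\to1$. Moreover,*
$$\frac1{IJK}\sum_{i,j,k}\mathbb E\,d_{\mathrm{TV}}\Big(\mathrm{Law}\big(\mathcal X(i,j,k)\mid\mathcal Y^t,\mathcal Y^c\big),\,\mathcal N(0,1)\Big)\to0.$$

*(b) If $\lim R/R_\star<1$, then $\limsup\mathrm{NDE}^\star<1$.*

**Proof sketch:** For (a), reveal $S$ and add a little noise. Let $q_0,q_1,q_2$ be the fractions of the variances of $B,F_1,F_2$ that the data explain. A new slab is a mixture of Gaussians. Observing it barely changes the conditional mean of its covariance, and Fact 1 then makes the mixture nearly Gaussian (Appendix A). This leads to
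$$q_\ell\le\theta_\ell q_0+o(1)\quad(\ell=1,2),\qquad q_0\le\nu_1q_1+\nu_2q_2+o(1).\tag{2}$$
If $\tau<1$, all three fractions vanish and the data have almost maximal entropy (Appendix B). We then remove the noise and apply the conclusion to a slightly larger view that contains part of $H$ (Appendix C).

For (b), the columns of $S$ are short enough to be found by exhaustive search. When $\tau>1$, the correct candidates produce a distinguished outlying singular value (Appendix D). Hence the sample in Algorithm 1 is correlated with the true factors, and a second moment calculation completes the proof (Appendix E).

### 3.5 Consequences

**Comparison with exact recovery.** For $I=J=K=n$ and $I_u=K_w=m$, the relevant ranks are as follows, to leading order.

| Quantity | Rank |
|---|---|
| Guarantee (1) | $nm/16$ |
| Unknowns equal equations | $2nm/3$ |
| Threshold of Theorem 1 | $\sqrt2\,nm$ |

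In this format, no method can raise the constant $1/16$ beyond $\sqrt2$, even if it is only required to reach an NDE of $0.99$.

In every format covered by Assumption 1, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\frac{J(IK_w+KI_u)}{I+J+K}\le\frac{J\sqrt{I+K}\,\sqrt{IK_w^2+KI_u^2}}{2\sqrt{J(I+K)}}=\frac{R_\star}2.$$
The left side is asymptotically the rank at which unknowns equal equations. Having more unknowns than equations therefore does not ensure anonymity.

**Harder scenarios.** Part (a) remains true if entries are missing in a pattern independent of $\mathcal X$, if independent noise is added, or if $\mathcal Y^c$ is also aggregated over items. In each case the new data can be simulated from the original views.

## 4 Conclusions

For Gaussian factors under heavy aggregation, two views explain a nonvanishing part of a CP tensor up to rank $\sqrt{J(IK_w^2+KI_u^2)}$, and no further. This limits every improvement of PREMA in that model, regardless of computational cost. We have not determined the value of $\mathrm{NDE}^\star$ below the threshold, its behavior when $R/R_\star\to1$, or the threshold for groups of bounded size.

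## Appendix A: A New Slab Is Conditionally Gaussian

In Appendices A and B, $\sigma>0$ is fixed and constants may depend on it. A bar denotes conditional expectation given a sigma-field $\mathcal F$.

**Lemma 1.** *Let $M$ be a random $d\times R$ matrix, where $d=O(R)$ may be $\mathcal F$-measurable. Given $(M,\mathcal F)$, let $x$ and $z$ be independent standard Gaussian vectors. Put*
$$y=Mx+\sigma z,\qquad\Sigma=MM^T,\qquad\Lambda=\begin{pmatrix}\mathrm{Id}&M^T\\M&\Sigma\end{pmatrix}.$$
*Suppose $\mathbb E\operatorname{tr}\Sigma=O(R)$ and $\Delta:=\mathbb E\|\mathbb E[\Lambda\mid\mathcal F,x,y]-\bar\Lambda\|_F^2=o(R)$. Then*
$$h(y\mid\mathcal F)\ge\tfrac12\mathbb E\log\det\big(2\pi e(\bar\Sigma+\sigma^2)\big)-o(R),\tag{3}$$
$$\mathbb E\|\mathbb E[x\mid\mathcal F,y]\|^2\le\mathbb E\operatorname{tr}\big(\bar M\bar M^T(\bar\Sigma+\sigma^2)^{-1}\big)+o(R).\tag{4}$$

*Proof.* Let $w=(x+\sigma z',y)$, where $z'$ is a fresh standard Gaussian vector. Given $(M,\mathcal F)$, the law of $w$ is $\mathcal N(0,\Lambda+\sigma^2)$.

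Condition on $\mathcal F$ and put $D=(\bar\Lambda+\sigma^2)^{-1/2}$. By Gaussian integration by parts, $Dw$ has Stein kernel
$$D\big(\mathbb E[\Lambda\mid\mathcal F,w]+\sigma^2\big)D.$$
Since $\|D\|\le1/\sigma$, Jensen's inequality gives $\mathbb Es^2\le\Delta/\sigma^4$ in the notation of Fact 1.

Relative Fisher information is convex in the law, and it equals $\operatorname{tr}(V^{-1}-2+V)$ for $\mathcal N(0,V)$. Here $V=D(\Lambda+\sigma^2)D$ has conditional mean $\mathrm{Id}$, and $\operatorname{tr}V^{-1}\le\sigma^{-2}\operatorname{tr}(\bar\Lambda+\sigma^2)$. Thus $\mathcal J\le\sigma^{-2}\operatorname{tr}\bar\Lambda$. Fact 1 and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(w\mid\mathcal F)\,\|\,\mathcal N(0,\bar\Lambda+\sigma^2)\big)=O(\sqrt{\Delta R})=o(R).\tag{5}$$
Passing to the marginal $y$, whose conditional covariance is $\bar\Sigma+\sigma^2$, proves (3).

Under the Gaussian law in (5), the first block given $y$ has mean $\hat x=\bar M^T(\bar\Sigma+\sigma^2)^{-1}y$ and covariance at most $1+\sigma^2$. Every law $\mu$ with a mean satisfies
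$$\|\mathrm{mean}(\mu)-a\|^2\le2\|V\|\,\mathrm{KL}(\mu\,\|\,\mathcal N(a,V)).\tag{6}$$
The chain rule applied to (5) therefore yields $\mathbb E\|\mathbb E[x\mid\mathcal F,y]-\hat x\|^2=o(R)$. Finally, $\mathbb E\|\hat x\|^2$ equals the expected trace in (4), which is at most $R$. ∎

## Appendix B: Entropy of Noisy Aggregates

Let $Z$ be an independent standard Gaussian array of the same shape as $Y$.

**Proposition 1.** *If $\tau<1$, then $h(Y+\sigma Z\mid S)\ge\frac N2\log(2\pi e(1+\sigma^2))-o(N)$.*

*Proof.* Choose integers $L=o(n)$ such that
$$\frac nL\Big(\frac{\log n}m+\frac{\log^2n}n\Big)\to0.\tag{7}$$
In particular $L\to\infty$. Put $F_0=B$. For each $\alpha\in\{0,1,2\}$, prepare a sequence of additional Gaussian rows and append the first $\kappa_\alpha$ of them to $F_\alpha$. Call these rows *pinned*.

Let $\mathcal F_\kappa$ be generated by $S$, the pinned rows, and all noisy entries of the enlarged tensors $Y_1,Y_2$. It increases with each $\kappa_\alpha$. Take $\kappa$ independent, known and uniform on $\{0,\dots,L-1\}^3$, and set $\mathcal F=\mathcal F_\kappa$. Expectations include the average over $\kappa$.

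For an original row $x$ of $F_\alpha$, define $q_\alpha=\mathbb E\bar x_r^2$. By symmetry this depends on neither the row nor $r$.

**Step 1: Distinct rows decorrelate.** For distinct original rows $x,x'$ of the three matrices, we claim
$$\mathbb E\big[\operatorname{Cov}(x_r,x'_r\mid\mathcal F)^2\mid S\big]=O(\log n/L),\tag{8}$$
uniformly in $S$.

Suppose $x'$ belongs to $F_\alpha$, and let $\kappa^+$ be $\kappa$ with $\kappa_\alpha$ increased by one. For fixed $\kappa$, put $g(\kappa)=\mathbb E[\mathbb E[x_r\mid\mathcal F_\kappa]^2\mid S]\in[0,1]$. Exchanging $x'$ with the next pinned row turns the data $(\mathcal F_\kappa,x')$ into part of $\mathcal F_{\kappa^+}$. Hence
$$\delta=\mathbb E[x_r\mid\mathcal F_\kappa,x']-\bar x_r$$
has second moment at most $g(\kappa^+)-g(\kappa)$ given $S$. The average over $\kappa_\alpha$ telescopes, so $\mathbb E[\delta^2\mid S]\le1/L$.

By Cauchy–Schwarz, the squared covariance is at most $V\,\mathbb E[\delta^2\mid\mathcal F]$, where $V=\mathbb E[x_r'^2\mid\mathcal F]$. Jensen's inequality gives $\mathbb E[e^{V/4}\mid S]\le\sqrt2$, so $V>8\log n$ has conditional probability $O(n^{-2})$. That event contributes $O(1/n)$ to (8), because the covariance has bounded fourth moment. This proves (8).

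**Step 2: Adding a row.** Fix $\alpha$, and let $x$ be the next additional row of $F_\alpha$. Its noisy entries form a vector $y=Mx+\sigma z$. The $r$th column of $\sqrt R\,M$ is
$$b_r\otimes s_{\ell r}\quad\text{if }\alpha=\ell\in\{1,2\},\qquad\begin{pmatrix}f_{1r}\otimes s_{1r}\\f_{2r}\otimes s_{2r}\end{pmatrix}\quad\text{if }\alpha=0.$$
Here $b_r$ and $f_{\ell r}$ include the pinned coordinates.

These columns are independent and isotropic in dimension $d=O(R)$, and their norms have fourth moment at most $9d^2$. Hence $\mathbb E\|\Sigma\|_F^2=O(R)$ and $\mathbb E\|\Lambda\|_F^2=O(R)$.

The matrix $\Lambda$ does not depend on $\kappa_\alpha$, and $(\mathcal F_\kappa,x,y)$ generates $\mathcal F_{\kappa^+}$. Orthogonality of martingale increments gives $\Delta=O(R/L)$, so Lemma 1 applies.

If $y$ is observed but $x$ is not, then $x$ is exchangeable with the original rows of $F_\alpha$. The extra observation can only increase their explained variance. Therefore (4) gives
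$$Rq_\alpha\le\mathbb E\operatorname{tr}\big(P(P+\Gamma+\sigma^2)^{-1}\big)+o(R),\tag{9}$$
where $P=\bar M\bar M^T$ and $\Gamma=\bar\Sigma-P\succeq0$.

**Step 3: Averaging over the short modes.** Let $\mathcal T$ be the average of conjugation by $\mathrm{Id}\otimes O_\ell$, with $O_\ell$ a Haar orthogonal $m_\ell\times m_\ell$ matrix. For $\alpha=0$, use the block diagonal matrix formed from independent $O_1,O_2$. The map $\mathcal T$ preserves trace and positivity, and it is an orthogonal projection for the Frobenius inner product. We claim
$$\mathbb E\|\mathcal T\bar\Sigma-\mathrm{Id}\|_F^2=o(R),\qquad\mathbb E\|\Gamma-\mathcal T\Gamma\|_F^2=o(R).\tag{10}$$

The matrix $\mathcal T\Sigma$ is an average of $R$ independent matrices of mean $\mathrm{Id}$. Their nonzero blocks have the form $(\|s_{\ell r}\|^2/m_\ell)\,ff^T\otimes\mathrm{Id}$, with $f$ Gaussian of length $O(n)$. Thus
$$\mathbb E\|\mathcal T\Sigma-\mathrm{Id}\|_F^2=O(mn^2/R)=O(n)=o(R).$$
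Jensen's inequality gives the first claim.

For the second, let $s_r$ stack $s_{1r}$ and $s_{2r}$. Let $f_r=b_r$ if $\alpha\ne0$, and otherwise let $f_r$ stack $f_{1r}$ and $f_{2r}$. Put $\gamma_r^{ii'}=\operatorname{Cov}(f_r(i),f_r(i')\mid\mathcal F)$.

Since $S$ is known, block $(i,i')$ of $\Gamma$ is a submatrix of $R^{-1}\sum_r\gamma_r^{ii'}s_rs_r^T$. Replacing each $s_rs_r^T$ by $\mathrm{Id}$ produces a $\mathcal T$-invariant matrix. Consequently
$$\|\Gamma-\mathcal T\Gamma\|_F^2\le R^{-2}\Big\|\sum_r\zeta_r\zeta_r^T\Big\|\sum_{r,i,i'}(\gamma_r^{ii'})^2,\qquad\zeta_r=\operatorname{vec}(s_rs_r^T-\mathrm{Id}).$$
The terms with $i=i'$ have bounded expectation given $S$, and terms involving a pinned row vanish. By (8), the last sum has expectation $O(Rn^2\log n/L)$ given $S$.

Also $\mathbb E\zeta_r\zeta_r^T\preceq2\,\mathrm{Id}$ and $\mathbb E\max_r\|\zeta_r\|^2=O(m^2)$. By Fact 2, the operator norm has expectation $O(R+m^2\log n)$. Multiplying these bounds and using (7) proves (10).

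**Step 4: Closing the inequalities.** Let $G$ and $G'$ be the inverses of $P+\Gamma+\sigma^2$ and $P+\mathcal T\Gamma+\sigma^2$. We have $GPG\preceq G\preceq\sigma^{-2}$, and likewise for $G'$. Hence $\|G'PG\|\le\sigma^{-2}$, and the resolvent identity gives
$$|\operatorname{tr}PG-\operatorname{tr}PG'|\le\sigma^{-2}\sqrt d\,\|\Gamma-\mathcal T\Gamma\|_F.$$

With $\Gamma'=\mathcal T\Gamma+\sigma^2$, the function
$$P\mapsto\operatorname{tr}P(P+\Gamma')^{-1}=d-\operatorname{tr}\Gamma'(P+\Gamma')^{-1}$$
is concave. It is also invariant under the conjugations defining $\mathcal T$. Therefore
$$\operatorname{tr}PG'\le\operatorname{tr}\big(\mathcal TP\,(\mathcal T\bar\Sigma+\sigma^2)^{-1}\big)\le\operatorname{tr}P+\sigma^{-2}\|\bar\Sigma\|_F\|\mathcal T\bar\Sigma-\mathrm{Id}\|_F.$$
The last step uses the resolvent identity and $\|\mathcal TP\|_F\le\|P\|_F\le\|\bar\Sigma\|_F$. By (9) and (10),
$$Rq_\alpha\le\mathbb E\operatorname{tr}P+o(R).$$

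For $\alpha=\ell\in\{1,2\}$,
$$\mathbb E\operatorname{tr}P=\frac1R\sum_r\mathbb E\,\|s_{\ell r}\|^2\|\bar b_r\|^2\le m_\ell(Jq_0+L)+O(n\sqrt m)=Jm_\ell q_0+o(R).$$
Here we used $\mathbb E[\|\bar b_r\|^2\mid S]\le J+L$ and $\mathbb E\big|\|s_{\ell r}\|^2-m_\ell\big|=O(\sqrt m)$. For $\alpha=0$, the same calculation gives $\sum_\ell n_\ell m_\ell q_\ell+o(R)$.

This proves (2). It follows that $q_0\le\tau q_0+o(1)$, and so $q_0\to0$.

**Step 5: Entropy.** Take $\alpha=\ell\in\{1,2\}$. We now have $\mathbb E\operatorname{tr}P=o(R)$. By (10) and the identity
$$\bar\Sigma-\mathrm{Id}=(P-\mathcal TP)+(\Gamma-\mathcal T\Gamma)+(\mathcal T\bar\Sigma-\mathrm{Id}),$$
we get $\mathbb E\|\bar\Sigma-\mathrm{Id}\|_*=o(R)$. The logarithm is Lipschitz on $[\sigma^2,\infty)$, so $\bar\Sigma$ may be replaced by $\mathrm{Id}$ in (3).

Delete from $y$ the coordinates involving pinned rows of $B$, and call the result $y^\circ$. Each deleted coordinate has variance $1+\sigma^2$. Thus
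$$h(y^\circ\mid\mathcal F)\ge\tfrac12Jm_\ell\log(2\pi e(1+\sigma^2))-o(R).$$

List the $n_1+n_2$ slabs of $Y+\sigma Z$ in any order. Given $S$ and the earlier slabs, a noisy slab of $Y_\ell$ has the same conditional law as $y^\circ$. The conditioning data are $\mathcal F$-measurable, so its conditional entropy is at least $h(y^\circ\mid\mathcal F)$. Summing gives the proposition, since $o(nR)=o(N)$. ∎

## Appendix C: Proof of Theorem 1(a)

An event holds *with overwhelming probability* if its complement has probability $O(n^{-a})$ for every fixed $a$.

**Lemma 2.** *Fix $c\in(0,1)$. Let $Q$ be a random $R\times R$ matrix with $0\preceq Q\preceq\mathrm{Id}$, and suppose $\operatorname{tr}Q\ge cR$ with overwhelming probability. Let $x$ be standard Gaussian and independent of $(S,Q)$. Then, with overwhelming probability,*
$$\Xi:=R^{-1}S_\ell\operatorname{diag}(x)\,Q\operatorname{diag}(x)S_\ell^T\succeq\frac{c^3}{64}\,\mathrm{Id}.$$

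*Proof.* The following hold with overwhelming probability:

- $\max_r\|s_{\ell r}\|^2\le2m_\ell$ and $\|S_\ell\|^2\le2R$.
- For every unit vector $v$, at most $cR/2$ indices satisfy $|\langle s_{\ell r},v\rangle|\le c/4$.

The second follows from the Vapnik–Chervonenkis inequality. Each set $\{s:|\langle s,v\rangle|\le c/4\}$ has Gaussian measure below $c/4$, and this class has VC dimension $O(m)$.

Condition on such an $S$ and on $Q$. For unit $v$,
$$\mathbb E_x\,v^T\Xi v=R^{-1}\sum_rQ_{rr}\langle s_{\ell r},v\rangle^2\ge c^3/32.$$
As a quadratic form in $x$, $v^T\Xi v$ is positive semidefinite, with operator norm $O(1/n)$ and trace at most $2$. By Hanson–Wright, any fixed deviation from its mean has probability $e^{-\Omega(n)}$. A $1/4$-net of size $9^{m_\ell}=e^{o(n)}$ gives $\|\Xi-\mathbb E_x\Xi\|\le c^3/64$. ∎

**Proposition 2.** *If $\tau<1$, then $h(Y\mid S,Y_0)\ge\frac N2\log(2\pi e)-o(N)$.*

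*Proof.* Write $\mathcal G=(S,Y_0)$.

**Step 1: Conditioning on $Y_0$.** Let $\Pi$ project $\mathbb R^R$ onto the span of the entrywise products of a row of $S_1$ with a row of $S_2$. Its rank is at most $m_1m_2$, and $Y_0$ is a function of $(S,B\Pi)$.

Given $S$, the matrix $B\Pi$ is independent of $(F_1,F_2,B-B\Pi)$. Conditioning on the latter variables can therefore only increase its mutual information with $Y+\sigma Z$. The capacity bound for the Gaussian channel then gives, for fixed $\sigma>0$,
$$\mathcal I(Y_0;Y+\sigma Z\mid S)\le\frac1{2\sigma^2}\sum_\ell\frac{n_\ell J}R\,\mathbb E\sum_r\|s_{\ell r}\|^2\Pi_{rr}=O(Nm^2/R)=o(N).$$
Together with Proposition 1, this yields
$$h(Y+\sigma Z\mid\mathcal G)\ge\tfrac N2\log(2\pi e)-o(N).\tag{11}$$

**Step 2: The cost of removing noise.** Suppose a vector $V$ is Gaussian given variables $\Theta$ that determine $\mathcal G$. Obtain $V'$ by adding fresh noise $\varepsilon Z'$ on a set $E$ of coordinates. Let $v_e$ be the variance of $V_e$ given $\Theta$ and all other coordinates of $V$. If $h(V'\mid\mathcal G)$ is finite, then
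$$h(V'\mid\mathcal G)-h(V\mid\mathcal G)=\mathcal I(Z';V'\mid\mathcal G)\le\mathcal I(Z';V'\mid\Theta)\le\tfrac12\sum_{e\in E}\mathbb E\log(1+\varepsilon^2/v_e).$$
The last step is Hadamard's determinant inequality.

In both applications below, $v_e$ is almost surely a rational function of the factors, of degree $n^{O(1)}$. We will show that $v_e\ge c'>0$ with overwhelming probability. Fact 3, applied to the numerator and denominator, then gives $\operatorname{Var}(\log v_e)=n^{O(1)}$. Since the median of $v_e$ is at least $c'$, the positive part of $\log(1/v_e)$ has second moment $n^{O(1)}$.

By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to each summand. Hence
$$h(V'\mid\mathcal G)-h(V\mid\mathcal G)\le N\varepsilon^2/(2c')+o(N).\tag{12}$$

**Step 3: Two applications.** Say that $Y_\ell$ has type I if $\theta_\ell<1$, and type II otherwise. The sum of $\nu_\ell$ over type II blocks is at most $\tau<1$. Let $Y^{\sigma,\varepsilon}$ be $Y$ with noise of standard deviation $\sigma$ on type I blocks and $\varepsilon$ on type II blocks.

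*Removing the type II noise.* Take $V=Y^{\sigma,0}$ and $\Theta=(\mathcal G,F_1,F_2)$. Given $\Theta$, the rows of $B$ are independent Gaussians.

Consider a type II fiber $Y_\ell(i,j,:)$. Let $Q$ be the covariance of row $j$ of $B$ given $\Theta$ and the entries of $V$ outside this fiber. The fiber then has conditional covariance $\Xi$ as in Lemma 2, where $x$ is row $i$ of $F_\ell$. The matrix $Q$ depends only on $S$ and the other rows of $F_1,F_2$.

The number of exact linear constraints on row $j$ is at most $m_1m_2+\sum_{\text{type II}}n_\ell m_\ell$. They leave a subspace of dimension $r_0=\Omega(R)$. The remaining observations have noise $\sigma$ and a design matrix $M$ with $\|M\|_F^2=O(R)$ with overwhelming probability. The arithmetic–harmonic mean inequality on that subspace gives
$$\operatorname{tr}Q\ge\frac{r_0^2}{r_0+\sigma^{-2}\|M\|_F^2}\ge c(\sigma)R.$$
For $e$ in the fiber, $v_e\ge\lambda_{\min}(\Xi)$. So Lemma 2 and (12) give
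$$h(Y^{\sigma,\varepsilon}\mid\mathcal G)-h(Y^{\sigma,0}\mid\mathcal G)\le C(\sigma)\varepsilon^2N+o(N).$$

*Removing the type I noise.* Take $V=Y$ and $\Theta=(S,B)$. Given $\Theta$, the rows of $F_1,F_2$ are independent Gaussians.

For a type I fiber $Y_\ell(i,j,:)$, let $Q$ be the covariance of row $i$ of $F_\ell$ given $\Theta$ and the other fibers. It is a projection of rank at least $R-Jm_\ell=\Omega(R)$, and it does not depend on row $j$ of $B$. Apply Lemma 2 with that row as $x$. We obtain
$$h(Y^{\sigma,0}\mid\mathcal G)-h(Y\mid\mathcal G)\le C\sigma^2N+o(N),$$
with $C$ independent of $\sigma$.

For $\varepsilon\le\sigma$ we have $h(Y^{\sigma,\varepsilon}\mid\mathcal G)\ge h(Y+\varepsilon Z\mid\mathcal G)$. Combine the two bounds with (11). Let $n\to\infty$, then $\varepsilon\to0$, then $\sigma\to0$. ∎

**Proof of Theorem 1(a).** Here $\tau<1$. Move $\lfloor\eta m\rfloor$ rows from $F_2$ to $S_1$, with $\eta>0$ fixed and small enough that $\tau$ stays below one. Mark the new blocks by a superscript $+$.

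The array $Y^+$ contains a sub-block $H'$ of $H$ with $|H'|=\Omega(N)$ entries. The original views are determined by $Y_0^+$ and the entries of $Y^+$ outside $H'$. Each of those entries has variance one. Proposition 2 for the new blocks and the chain rule therefore give
$$h(H'\mid\mathcal Y^t,\mathcal Y^c)\ge\tfrac12|H'|\log(2\pi e)-o(N).$$

By subadditivity and symmetry, each entry $\xi$ of $H$ has conditional entropy at least $\frac12\log(2\pi e)-o(1)$. Since $\mathbb E\xi^2=1$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid\mathcal Y^t,\mathcal Y^c)\,\|\,\mathcal N(0,1)\big)\to0.\tag{13}$$
By (6), the conditional mean of $\xi$ tends to zero in $L^2$. As $H$ contains a fraction $1-o(1)$ of the entries, $\mathrm{NDE}^\star\to1$.

Now return to the original bases. Let $\rho$ be the product of the lengths of the projections of the $i$th and $k$th coordinate vectors onto $\ker U$ and $\ker W$, respectively. Then
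$$\mathcal X(i,j,k)=\rho\,\xi+\xi_0.$$
Here $\xi$ satisfies (13) by orthogonal invariance, and $\xi_0$ is determined by the views and has variance $1-\rho^2$. The average of $\rho^2$ over $(i,k)$ is $(1-I_u/I)(1-K_w/K)\to1$. Pinsker's inequality gives the total variation statement. ∎

## Appendix D: Locating the Components

Assume $\tau>1$. Remove the two slabs set aside by Algorithm 1, which does not change any limit. Put
$$\beta_r=b_r/\sqrt J,\qquad u_{\ell r}=s_{\ell r}/\sqrt{m_\ell},\qquad\mu_\ell=\nu_\ell/\theta_\ell,\qquad w_\ell=\theta_\ell/(1+\theta_\ell).$$
On $0<g<1/\max_\ell w_\ell$, define
$$z(g)=\frac1g+\sum_\ell\frac{\mu_\ell w_\ell}{1-w_\ell g}.$$
This function is strictly convex. Let $g_*$ be its minimizer.

**Fact 5** ([25]–[27]). Let $G$ be an $(n_1+n_2)\times J$ standard Gaussian matrix with $n_\ell/J\to\mu_\ell$. Let $D=\operatorname{diag}(w_1\mathrm{Id}_{n_1},w_2\mathrm{Id}_{n_2})$ and $M_0=D^{1/2}GG^TD^{1/2}/J$. Then $\|M_0\|\to z(g_*)$ in probability. For fixed $g<g_*$, the average diagonal entry of $(z(g)-M_0)^{-1}$ over block $\ell$ converges in probability to $1/(z(g)(1-w_\ell g))$.

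For $x\in[0,1]^2$, put
$$\varphi_x(g)=\sum_\ell\nu_\ell x_\ell\frac{w_\ell g}{1-w_\ell g}.$$
Let $g_x$ be the largest $g\in(0,g_*]$ with $\varphi_x(g)\le1$, and set $\psi(x)=z(g_x)$. The function $\psi$ is continuous and nondecreasing, and it equals $z(g_*)$ near the origin.

**Lemma 3.** *(i) $\psi(x)<\psi(1,1)$ whenever $x\ne(1,1)$.*

*(ii) Fix $p\ge1$, points $x_1,\dots,x_p\in[0,1]^2$ with $x_r=(x_{1r},x_{2r})$, and orthonormal vectors $o_1,\dots,o_p\in\mathbb R^J$. Form a matrix with independent centered Gaussian rows, $n_\ell$ of which have covariance*
$$\frac{w_\ell}J\Big(\mathrm{Id}+\theta_\ell\sum_{r=1}^px_{\ell r}o_ro_r^T\Big).$$
*For every fixed $\varepsilon>0$, its squared norm is within $\varepsilon$ of $\max_r\psi(x_r)$ with probability $1-e^{-\Omega(n)}$, uniformly in the $x_r$.*

*Proof.* (i) Since $\varphi_{(1,1)}(1)=\tau>1$, there is $g_1<1$ with $\varphi_{(1,1)}(g_1)=1$. We have $w_\ell g_1/(1-w_\ell g_1)<\theta_\ell$, so
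$$g_1^2z'(g_1)=\sum_\ell\mu_\ell\Big(\frac{w_\ell g_1}{1-w_\ell g_1}\Big)^2-1<\varphi_{(1,1)}(g_1)-1=0.$$
Thus $g_1<g_*$. If $x\ne(1,1)$, then $\varphi_x(g_1)<1$, so $g_x>g_1$. The claim follows because $z$ strictly decreases on $(0,g_*]$.

(ii) Rotate the $o_r$ to coordinate vectors. The squared norm becomes $\|M_0+VV^T\|$, where $M_0$ is as in Fact 5 with $p$ columns of $G$ removed. The matrix $V$ is independent of $M_0$. Its $r$th column has independent entries of variance $w_\ell(1+\theta_\ell x_{\ell r})/J$ on block $\ell$.

For $g<g_*$, Fact 5 and concentration of Gaussian quadratic forms give
$$V^T(z(g)-M_0)^{-1}V\longrightarrow\operatorname{diag}\Big(1+\frac{\varphi_{x_r}(g)-1}{g\,z(g)}\Big)_{r\le p}.$$
When $z(g)>\|M_0\|$, the matrix $M_0+VV^T$ has an eigenvalue above $z(g)$ exactly when the left side has one above $1$. This proves convergence in probability to $\max_r\psi(x_r)$.

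The norm is an $O(J^{-1/2})$-Lipschitz function of the underlying standard Gaussians, which gives the exponential bound. Its expectation is uniformly Lipschitz in the $x_r$, which gives uniformity. ∎

**Lemma 4.** *There are a constant $\delta_0>0$ and a list of $R$ triples of unit vectors, computed from $Y$, with the following property. With probability tending to one, the triples can be matched bijectively to the indices $r$ so that the triple $(\hat b,v_1,v_2)$ matched to $r$ satisfies*
$$|\langle\hat b,\beta_r\rangle|\ge\delta_0,\qquad|\langle v_1,u_{1r}\rangle|\ge\delta_0,\qquad|\langle v_2,u_{2r}\rangle|\ge\delta_0.$$

*Proof.* Since $m\gg\log R$, with probability tending to one the Gram matrix of each family $(\beta_r)$, $(u_{1r})$, $(u_{2r})$ is entrywise within $o(1)$ of the identity. Also $\|S_\ell S_\ell^T/R-\mathrm{Id}\|=o(1)$. We work on this event.

Let $v=(v_1,v_2)$ range over a product of $(m/n)$-nets of the unit spheres in $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$. There are $e^{o(n)}$ such points. Let $Y(v)$ stack the two $n_\ell\times J$ matrices $\sqrt{w_\ell/J}\;Y_\ell\times_3v_\ell^T$. Put
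$$x_{\ell r}(v)=\langle v_\ell,u_{\ell r}\rangle^2/\|u_{\ell r}\|^2.$$
We claim that, with probability tending to one and uniformly over the net,
$$\|Y(v)\|^2=\max_r\psi(x_r(v))+o(1).\tag{14}$$

Given $(B,S)$, the rows of $Y(v)$ are independent centered Gaussians. On block $\ell$ their covariance is $(w_\ell/J)\Sigma_\ell$, where
$$\Sigma_\ell=\sum_r\omega_rb_rb_r^T,\qquad\omega_r=\langle s_{\ell r},v_\ell\rangle^2/R.$$
Fix a small $\delta>0$, and call $r$ *heavy* if $\max_\ell x_{\ell r}(v)\ge\delta^2$. Near orthogonality allows only $O(\delta^{-2})$ heavy indices. The other weights are each $O(\delta^2/J)$, and their sum is $1+o(1)$.

Apply Bernstein's inequality, conditionally on $S$, on a $1/4$-net of the sphere in $\mathbb R^J$. With probability at least $1-2e^{-J}$, the non-heavy terms sum to a matrix within $O(\delta)$ of $\mathrm{Id}$. Thus, in operator norm,
$$\Sigma_\ell=\mathrm{Id}+\theta_\ell\sum_{r\text{ heavy}}x_{\ell r}(v)\beta_r\beta_r^T+O(\delta).$$
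The heavy $\beta_r$ are within $o(1)$ of an orthonormal family. Couple the rows with those of Lemma 3(ii) by multiplying the same standard Gaussian vectors by the covariance square roots. The norm changes by $O(\delta)$ with probability $1-e^{-\Omega(n)}$. A union bound over $v$, followed by $\delta\to0$, proves (14).

The same argument applies to the restriction of $Y(v)$ to $\beta_r^\perp$ for any heavy $r$. It gives (14) with $r$ omitted from the maximum.

By Lemma 3(i) and compactness, there is $\eta>0$ such that $\psi(x)\ge\psi(1,1)-2\eta$ forces both coordinates of $x$ to be at least $0.99$. Accept $v$ if $\|Y(v)\|^2\ge\psi(1,1)-\eta$.

By (14), each accepted point has a unique index $r$ with $x_{1r},x_{2r}\ge0.99$, and every $r$ arises in this way. Two accepted points have the same index exactly when $|\langle v_1,v_1'\rangle|>1/2$. Keep one point from each class, and let $\hat b$ be a leading right singular vector of $Y(v)$.

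On $\beta_r^\perp$, the squared norm of $Y(v)$ is at most $\psi(1,1)-2\eta+o(1)$. Split $\hat b$ along $\beta_r$ and $\beta_r^\perp$. The triangle inequality gives
$$\frac{|\langle\hat b,\beta_r\rangle|}{\|\beta_r\|}\ge1-\sqrt{\frac{\psi(1,1)-2\eta+o(1)}{\psi(1,1)-\eta}},$$
which is bounded away from zero. If the procedure does not produce $R$ classes, output an arbitrary list. ∎

## Appendix E: Proof of Theorem 1(b)

Keep the notation of Appendix D. Primes denote the sample in Algorithm 1. The true and sampled factors are independent and identically distributed given the reduced array $Y$. In particular, the sample has the Gaussian prior as its marginal law.

**Step 1: The sample is correlated with the truth.** Define
$$t_{rs}=\langle\beta_r,\beta_s'\rangle\langle u_{1r},u_{1s}'\rangle\langle u_{2r},u_{2s}'\rangle,\qquad\phi_r=\beta_r^{\otimes4}\otimes u_{1r}^{\otimes2}\otimes u_{2r}^{\otimes2}.$$
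Then $\langle\phi_r,\phi_s'\rangle=\langle\beta_r,\beta_s'\rangle^2t_{rs}^2\ge0$.

Let $\hat\phi_j$ be the corresponding unit tensor built from the $j$th triple of Lemma 4. Let $\Phi_j$ be the tensor $\phi_r$ matched to it, or zero if no matching exists. Define $\Phi_j'$ by the same rule from the sample and the same list.

Lemma 4 gives $\mathbb E\langle\Phi_j,\hat\phi_j\rangle\ge c_0>0$ for large $n$. Since $\hat\phi_j$ is a function of $Y$, conditional independence yields
$$\mathbb E\sum_{r,s}\langle\beta_r,\beta_s'\rangle^2t_{rs}^2\ge\sum_j\mathbb E\langle\Phi_j,\Phi_j'\rangle=\sum_j\mathbb E\|\mathbb E[\Phi_j\mid Y]\|_F^2\ge c_0^2R.\tag{15}$$

**Step 2: The estimate is correlated with the hidden fiber.** Let $M_\ell$ have columns $\beta_r\otimes u_{\ell r}$. Let $a,c\in\mathbb R^R$ be the rows of $F_1,F_2$ that were set aside. They are independent of all variables in Step 1.

Up to known positive constants, the two slabs are $M_1a$ and $M_2c$. Likewise, the block $Y_0$ and the hidden fiber are
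$$T=\sum_r\beta_r\otimes u_{1r}\otimes u_{2r},\qquad\xi=\sum_ra(r)c(r)\beta_r.$$
We have $\mathbb E\|\xi\|^2=R$. Algorithm 1 outputs a multiple of
$$\hat\xi=\sum_se_s\langle M_1a,\beta_s'\otimes u_{1s}'\rangle\langle M_2c,\beta_s'\otimes u_{2s}'\rangle\beta_s',$$
where, in this normalization, $e_s=\langle T,\beta_s'\otimes u_{1s}'\otimes u_{2s}'\rangle=\sum_rt_{rs}$.

Averaging over $a$ and $c$ gives
$$\mathbb E\langle\xi,\hat\xi\rangle=\mathbb E\sum_{r,r',s}\langle\beta_r,\beta_s'\rangle^2t_{rs}t_{r's}.$$
Changing the signs of $f_{1r}$ and $s_{1r}$ preserves the prior and $Y$, and hence the joint law with the sample. It reverses $t_{rs}$ and fixes $t_{r's}$ for $r'\ne r$. The terms with $r'\ne r$ therefore have mean zero. By (15),
$$\mathbb E\langle\xi,\hat\xi\rangle\ge c_0^2R.\tag{16}$$

**Step 3: The estimate has second moment $O(R)$.** Given $S$, the matrix $M_\ell$ is centered Gaussian. Its parameters in Fact 4 are
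$$s^2=\max\Big\{\frac{\|S_\ell\|^2}{Jm_\ell},\ \max_r\|u_{\ell r}\|^2\Big\},\qquad v^2=\frac1J\max_r\|u_{\ell r}\|^2.$$
By Fact 4 and Gaussian concentration, every fixed moment of $\|M_\ell\|$ is bounded. The same holds for $\max_r\|\beta_r\|$ and $\max_r\|u_{\ell r}\|$, and for the primed versions. Let $\chi$ be the maximum of all these quantities.

If a matrix $M$ has columns $k_r$, then the matrix with columns $k_r\otimes l_r$ has norm at most $\|M\|\max_r\|l_r\|$. This gives $\|T\|_F\le\chi^2\sqrt R$, and then $\|e\|\le\chi^4\sqrt R$. It also gives
$$\mathbb E_{a,c}\|\hat\xi\|^2\le\|M_1\|^2\|M_2\|^2\Big\|\sum_se_s\,\beta_s'\otimes u_{1s}'\otimes\beta_s'\otimes u_{2s}'\otimes\beta_s'\Big\|_F^2\le\chi^{12}\|e\|^2\le\chi^{20}R.$$
Hence $\mathbb E\|\hat\xi\|^2\le C_0R$ for a constant $C_0$. Together with (16),
$$\min_{\lambda\in\mathbb R}\mathbb E\|\xi-\lambda\hat\xi\|^2\le(1-c_0^4/C_0)\,\mathbb E\|\xi\|^2.$$

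This bound holds for every fiber $H(i,:,k)$, and the other three blocks are observed exactly. Averaging the estimator over its internal randomness cannot increase its error. Therefore $\limsup\mathrm{NDE}^\star\le1-c_0^4/C_0<1$. ∎

## References

[1] F. M. Almutairi, C. I. Kanatsoulis and N. D. Sidiropoulos, "PREMA: Principled tensor data recovery from multiple aggregated views," arXiv:1910.12001.

[2] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[3] M. Ledoux, I. Nourdin and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, 2015; arXiv:1403.5855.

[4] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.

[5] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

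[6] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023; arXiv:2108.06312.

[7] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, 2018.

[8] R. A. Borsoi, K. Usevich, D. Brie and T. Adali, "Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms," arXiv:2412.01102.

[9] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

[10] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," arXiv:2210.13524.

[11] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová, "Statistical and computational phase transitions in spiked tensor estimation," arXiv:1701.08010.

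[12] R. Rossetti and G. Reeves, "Statistical limits for finite-rank tensor estimation," arXiv:2506.06749.

[13] J. Barbier, J. Ko and A. A. Rahman, "A multiscale cavity method for sublinear-rank symmetric matrix factorization," arXiv:2403.07189.

[14] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," *IEEE Trans. Inf. Theory*, 2016.

[15] A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi and H. Yoshino, "Graphical model for factorization and completion of relatively high rank tensors by sparse sampling," arXiv:2510.17886.

[16] A. Maillard, F. Krzakala, M. Mézard and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022.

[17] D. Mikulincer, "A CLT in Stein's distance for generalized Wishart moments and higher-order tensors," *Int. Math. Res. Not.*, 2022.

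[18] D. De and D. Kunisky, "Statistical-to-computational gaps in central limit theorems for high-dimensional tensors," arXiv:2611.15803.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[21] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[22] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[23] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

[24] D. Hong, F. Yang, J. A. Fessler and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," *SIAM J. Math. Data Sci.*, 2023.

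[25] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[26] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, 1998.

[27] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," *Probab. Theory Related Fields*, 2017.
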